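# Timely Updates by Adaptive Sources: Optimal and Selfish Age Control in a Heavily Loaded FCFS Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** $N$ sources choose when to send updates through a first-come-first-served queue that also carries Poisson cross traffic of load $1-\delta$. Service times are light-tailed, as in the M/M/1 queue. For fixed $N$ and $\delta\to0$, the least average age of information (AoI) per source over all causal policies is shown to be asymptotic to $G(\sqrt N)/\delta$, where $G$ is defined by a scalar differential equation. This age is attained by rules that set each inter-update time from the last acknowledged delay. Among stable profiles of continuous rules of at most linear growth, selfish sources have exactly one asymptotic Nash equilibrium, and its age is asymptotic to $G((N+1)/2)/\delta$. The two constants grow as $N/2$ and $N^2/8$, whereas the constant for selfish periodic sources is linear in $N$. In this regime, adapting to delay therefore harms selfish sources by a factor of order $N$.

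## I. Introduction

A monitor that tracks a remote process needs its information to be recent. The age of information measures this by the time since the newest delivered update was generated [2]. When sources share a first-come-first-served (FCFS) queue, each update refreshes one source but delays every packet behind it.

Kaul and Yates [1] gave the exact average age for Poisson sources in a shared M/M/1 queue. Their formula tells a source which fixed rate to use. However, a source usually receives acknowledgments, and age control protocols use them to adapt the rate [10]. This raises two questions. What is the best way to update through a shared queue? And what happens when every source adapts in its own interest?

Both questions are difficult because acknowledgments describe a past state of the queue, and a source may have many updates outstanding. We answer them in the limit where Poisson cross traffic leaves a vanishing fraction $\delta$ of the capacity free. The number of sources $N$ is fixed in this limit, and service times have exponential moments.

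Theorem 2 gives the minimum of every positively weighted sum of ages, to leading order in $1/\delta$. Its lower bound allows a central controller that sees the whole queue. The bound is met by sources that see only their own acknowledgments.

Theorem 3 concerns selfish sources that use the delay-based rules defined in Section I-B. They have a unique stable asymptotic equilibrium, and no causal deviation improves on it to leading order. The optimum and the equilibrium solve the same differential equation, with parameters $\sqrt N$ and $(N+1)/2$ respectively. By Theorem 4, the ratio of their limiting ages grows as $N/4$.

### A. Prior Work

Multi-source FCFS age, including the game in which each source picks a fixed Poisson rate, was introduced in [3], [4]. The M/M/1 formula was corrected in [1], [5] and extended to M/GI/1 in [6]. The sources in these works do not react to the queue.

Optimal updating with feedback is known for a dedicated server [7], [8] and for centrally scheduled sources without cross traffic [9]. In those models, updates are submitted only to an idle server. The ACP+ protocol [10] adapts to round-trip times on shared paths, and its authors stress the need for models in which several updates can be queued at once. We know of no earlier characterization of the optimal causal age with cross traffic, or of the equilibrium studied here.

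Our methods come from ergodic control in heavy traffic. Occupation measures and verification arguments are standard there [11], [12]. Ata, Harrison and Shepp [13] solve a drift control problem through a first-order Bellman equation, and a heavy-traffic game among servers appears in [14]. Age is not a running cost of backlog and rate, so we prove the limit theorems that we need directly.

It is also known that state feedback can worsen the equilibria of dynamic games [15]. Başar and Zhu [16] quantify this effect for linear-quadratic games, including a flow control example. In our model, the ratio between the adaptive and periodic equilibrium ages grows linearly in $N$.

### B. System Model

Sources $1,\dots,N$ submit updates to one FCFS server with an unlimited buffer, initially empty. Update service times are i.i.d. copies of $S$, and time is measured so that $\mathrm E S=1$. The cross traffic is Poisson with i.i.d. service times $B$ and rate $\lambda_0=(1-\delta)/\mathrm EB$. Both $S$ and $B$ have a finite exponential moment, and their laws do not depend on $\delta$. We write
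$$\sigma=\frac{\mathrm E B^2}{2\,\mathrm E B}.$$
The M/M/1 queue of [1] has $\sigma=1$. Let $V(t)$ be the unfinished work and $x(t)=\delta V(t)$ the scaled backlog. Simultaneous arrivals join one at a time in a fixed order, cross traffic first.

An update is timestamped when it is submitted. The age $\Delta_i(t)$ is $t$ minus the timestamp of the last delivered update of source $i$, or $t$ if there is none. The average age is
$$\Delta_i=\limsup_{t\to\infty}\frac1t\int_0^t \mathrm E\Delta_i(v)\,dv .$$

A *causal policy* submits finitely many updates in any finite interval. It may use independent randomization and the entire past of the system, including the service times of queued packets. Future cross traffic is independent of this past. The service time of an update is independent of everything that precedes its arrival, including the decision to submit it.

A *rule* is a continuous function $w:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$ and is $O(x)$ as $x\to\infty$. It does not depend on $\delta$. A source using $w$ first submits at time $0$. After each submission it waits for a time
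$$\frac{w^\delta(\delta T)}{\delta},\qquad w^\delta=\min\{\max\{w,\delta^{1/4}\},\delta^{-1/4}\},\tag{1}$$
where $T$ is the system time of its most recently delivered update ($T=0$ if there is none). Thus a rule needs only an immediate acknowledgment of each delivery. Constant rules give periodic updating.

A profile $\mathbf w=(w_1,\dots,w_N)$ of rules is *stable* if $\sum_j\limsup_{x\to\infty}1/w_j(x)<1$. A stable profile is an *asymptotic equilibrium* if, for every $i$,
$$\delta\,\bigl[\Delta_i(\mathbf w)-\inf\Delta_i\bigr]\to0\qquad(\delta\to0).$$
The infimum is over all causal policies of source $i$, with the other sources keeping their rules.

## II. Heavy-Traffic Averaging for AoI

Let $D_i(v)$ be the time from $v$ until delivery of the first update that source $i$ submits after $v$. For $0\le v<u$, we have $u-\Delta_i(u)\le v$ exactly when $u<v+D_i(v)$. Measuring this set of pairs in two ways gives the area under the age sawtooth:
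$$\int_0^t\Delta_i(u)\,du=\int_0^t\min\{D_i(v),\,t-v\}\,dv.\tag{2}$$

Delays and inter-update times are of order $1/\delta$, while $x(t)$ typically changes on the longer scale $1/\delta^2$. The next lemma makes this separation precise for arbitrary policies.

Take a sequence $\delta\to0$ and causal policies for each $\delta$. Take horizons $t=t_\delta\ge\delta^{-3}$ that are multiples of $\ell=\delta^{-3/2}$. Define
$$A_j^\delta=\frac\delta t\int_0^t\mathrm E\Delta_j(v)\,dv,\qquad \pi^\delta(f)=\frac1t\int_0^t\mathrm Ef(x(v))\,dv,\qquad \nu_j^\delta(f)=\frac1{\delta t}\,\mathrm E\sum_m f(x_m).$$
The sum is over the updates that source $j$ submits in $[0,t]$, and $x_m$ is the scaled backlog that update $m$ finds.

**Lemma 1.** *Suppose $A_i^\delta$ is bounded for some $i$. Along a subsequence, $\pi^\delta$ converges weakly to a probability measure $\pi$ with finite mean, and each $\nu^\delta_j$ converges vaguely on $[0,\infty)$ to a locally finite measure $\nu_j$. Moreover:*

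*(a) For every $f\in C^1_c[0,\infty)$ with $f(0)=0$,*
$$\int(\sigma f'-f)\,d\pi+\sum_j\int f\,d\nu_j=0 .$$

*(b) For every $j$ and every nonnegative $\omega\in C_c[0,\infty)$,*
$$\liminf A_j^\delta\ge\int(x+\omega)\,d\pi-\frac12\int\omega^2\,d\nu_j .$$

*(c) If source $j$ uses the rule $w_j$, then $d\nu_j=d\pi/w_j$ on $(0,\infty)$.*

For a stable profile, let $R=\sum_j1/w_j$ and define the probability density
$$p_{\mathbf w}(x)\ \propto\ \exp\Bigl(\frac1\sigma\int_1^x(R(u)-1)\,du\Bigr),\qquad x>0.$$
It has a finite limit at $0$, decays exponentially, and satisfies $\sigma p_{\mathbf w}'=(R-1)p_{\mathbf w}$. If $f\in C^1[0,\infty)$, $f(0)=0$, and $f,f'$ grow at most polynomially, integration by parts gives
$$\int(\sigma f'-f+Rf)\,p_{\mathbf w}\,dx=0.\tag{3}$$

**Theorem 1.** *For every stable profile of rules,*
$$\lim_{\delta\to0}\delta\Delta_i=J_i(\mathbf w)\equiv\int_0^\infty\Bigl(x+\frac{w_i(x)}2\Bigr)p_{\mathbf w}(x)\,dx .$$

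All proofs are in the Appendix.

## III. Analysis of Optimal and Selfish Updating

Theorem 1 suggests treating $x$ as a reflected diffusion with drift $R-1$ and variance $2\sigma$. We use this picture only to find the right equation. Let $g$ be the average cost and $y(x)$ the marginal cost of additional backlog, with $y(0)=0$ at the reflecting boundary.

For a controller that minimizes $\sum_i\alpha_iJ_i$, where $\sum_i\alpha_i=1$, the Bellman equation is
$$\sigma y'-y+x+\sum_i\min_{w>0}\Bigl(\frac{\alpha_iw}2+\frac yw\Bigr)=g.$$
For a selfish source whose rivals all use the rule $w$, it is
$$\sigma y'-y+x+(N-1)\frac yw+\min_{\tilde w>0}\Bigl(\frac{\tilde w}2+\frac y{\tilde w}\Bigr)=g,$$
and symmetry requires $w=\sqrt{2y}$. Both equations reduce to
$$\sigma y'=y-k\sqrt{2y}+g-x,\qquad y(0)=0,\tag{4}$$
with $k=\sum_i\sqrt{\alpha_i}$ in the first case and $k=(N+1)/2$ in the second.

**Lemma 2.** *For each $k>0$, exactly one pair $(g,y)$ solves (4) with $y\in C^1[0,\infty)$, $y>0$ on $(0,\infty)$, and $y=O(x)$ at infinity. The function $y$ increases to infinity, and $g>k^2/2$.*

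We denote this pair by $(G(k),y_k)$. The two main results follow.

**Theorem 2.** *Let $\alpha_i>0$, $\sum_i\alpha_i=1$, and $k=\sum_i\sqrt{\alpha_i}$. With the infimum taken over all joint causal policies,*
$$\lim_{\delta\to0}\ \delta\,\inf\sum_i\alpha_i\Delta_i=G(k).$$
*The rules $w_i=\sqrt{2y_k/\alpha_i}$ attain this limit. With equal weights, each source has limiting scaled age $G(\sqrt N)$.*

**Theorem 3.** *Let $k=(N+1)/2$. Among stable profiles of rules there is exactly one asymptotic equilibrium, namely $w_1=\dots=w_N=\sqrt{2y_k}$. In this equilibrium,*
$$\lim_{\delta\to0}\delta\Delta_i=G\Bigl(\frac{N+1}2\Bigr)>\frac{(N+1)^2}8 .$$

Both rules are of order $\sqrt x$ for large $x$. A stop-and-wait source, by comparison, uses an interval proportional to its delay.

The quadratic bound can be read from (4). The marginal cost starts at zero and must rise through the level $k^2/2$. At that level, (4) says $\sigma y'=g-x-k^2/2$, so $g>k^2/2$. Informally, adaptive rivals absorb part of any work that a source adds, and this encourages every source to add more.

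Let $-a_1\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$.

**Theorem 4.** *For fixed $\sigma$, as $k\to\infty$,*
$$G(k)=\frac{k^2}2+(a_1+o(1))\,(2\sigma^2k^2)^{1/3}.$$
*In particular, $G(\sqrt N)=N/2+(a_1+o(1))(2\sigma^2N)^{1/3}$ and $G(\frac{N+1}2)/G(\sqrt N)\sim N/4$.*

## IV. Evaluation

For stable constant rules, Theorem 1 gives $J_i=\sigma/(1-R)+w_i/2$. The smallest average of these costs is
$$\bigl(\sqrt{N/2}+\sqrt\sigma\bigr)^2.$$
For cooperating sources, feedback therefore reduces the excess over $N/2$ from order $N^{1/2}$ to order $N^{1/3}$.

Now suppose selfish sources are confined to stable constant profiles. The cost $J_i$ is strictly convex in $1/w_i$, with first-order condition $w_i=\sqrt{2\sigma}/(1-R)$. The unique equilibrium of these costs has $w_i=N+\sqrt{2\sigma}$ and
$$J_i=\tfrac12\bigl(1+\sqrt{2\sigma}\bigr)\bigl(N+\sqrt{2\sigma}\bigr).$$
This is linear in $N$. For $\sigma=1$, the bound in Theorem 3 shows that the adaptive equilibrium is worse for every $N\ge10$.

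For Poisson sources of rates $\delta r_i$ in the M/M/1 queue, [1, Theorem 2] gives $\delta\Delta_i\to1/r_i+1/(1-\sum_jr_j)$. These costs have optimal average $(\sqrt N+1)^2$ and equilibrium value $2(N+1)$.

The table lists $\lim\delta\Delta_i$ for the M/M/1 queue. The values of $G$ are approximate results of numerical integration and are not used in any proof.

| Updating | $N=1$ | $N=4$ | $N=9$ | $N=25$ |
|---|---|---|---|---|
| Poisson, cooperative | 4 | 9 | 16 | 36 |
| Periodic, cooperative | 2.91 | 5.83 | 9.74 | 20.6 |
| Causal optimum | 2.69 | 5.29 | 8.82 | 18.7 |
| Poisson, selfish | 4 | 10 | 20 | 52 |
| Periodic, selfish | 2.91 | 6.54 | 12.6 | 31.9 |
| Adaptive, selfish | 2.69 | 6.94 | 18.7 | 97.2 |

A lone source gains about 8% over periodic updating. Four selfish sources already lose by adapting. Nine selfish adaptive sources have exactly the limiting age of twenty-five cooperating ones.

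## V. Conclusion

In a FCFS queue heavily loaded by light-tailed Poisson cross traffic, the last acknowledged delay is enough information to minimize age to leading order. Used selfishly through the rules (1), the same information raises the scaled equilibrium age from order $N$ to order $N^2$.

These results take $\delta\to0$ before $N\to\infty$, and they give no rate of convergence. Uniqueness is proved for stable profiles of rules. It does not cover strategies with longer memory, or profiles that leave a small but nonvanishing scaled gain from deviation.

## Appendix: Proofs

### A. Proof of Lemma 1

Throughout, $\delta$ is small.

*Compactness.* Between updates, $x$ has generator
$$\mathcal L\Phi(x)=-\delta\Phi'(x)\mathbf 1_{x>0}+\lambda_0\mathrm E[\Phi(x+\delta B)-\Phi(x)].$$
Let $\varphi(x)=1-e^{-x}$. Since $1-e^{-a}\ge a-a^2/2$, we have $\mathcal L\varphi\ge-(1+\sigma)\delta^2$. Hence
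$$\varphi(x(v))=M(v)+I(v)-(1+\sigma)\delta^2v.\tag{5}$$
Here $M$ is the martingale of compensated cross-traffic jumps, whose variance grows at rate at most $2\sigma\delta^2$. The process $I$ is nondecreasing and contains all jumps due to updates. Also $\mathrm EI(v)\le1+(1+\sigma)\delta^2v$.

An update that finds $x_m$ raises $\varphi$ by at least $\delta e^{-x_m}/2$ in conditional mean. Thus $\sum_j\nu_j^\delta(e^{-x})$ is bounded, which gives the vague limits. Since $D_i(v)\ge V(v)$, (2) gives
$$\pi^\delta(\min\{x,K\})\le A_i^\delta+K^2/(\delta t)$$
for every $K$. A subsequence of $\pi^\delta$ therefore converges to a probability measure with finite mean.

*Part (a).* By approximation we may take $f\in C_c^2$, supported in $[0,K]$. Let $\Phi(x)=\int_0^xf$. Because $f(0)=0$, Taylor expansion gives
$$\mathcal L\Phi=\delta^2(\sigma f'-f)+O(\delta^3)$$
uniformly on $[0,\infty)$. An update changes $\Phi$ by $\delta f(x_m)+O(\delta^2)\mathbf 1_{x_m\le K}$ in conditional mean. Apply Dynkin's formula on $[0,t]$ and divide by $\delta^2t$. Since $\Phi$ is bounded and $\delta^2t\to\infty$, (a) follows.

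*Blocks.* Fix $K$ and $\varepsilon\in(0,1)$. Divide $[0,t]$ into blocks of length $\ell$. The *window* of a block extends it by $\ell$ on each side, within $[0,\infty)$. Call a block *low* if $x\le K$ somewhere in its window. Call it *calm* if the oscillation of $x$ on its window is at most $\varepsilon$ and it is neither the first block nor one of the last two. We claim that
$$\text{the expected fraction of blocks that are low but not calm is }O(\delta^{1/2}),\tag{6}$$
with a constant depending on $K$ and $\varepsilon$.

The three exceptional blocks form a fraction at most $3\delta^{3/2}$. On the window of any other such block, $\varphi(x)$ oscillates by at least $\eta=e^{-K}(1-e^{-\varepsilon/2})$. Since $\delta^2\ell=\delta^{1/2}$, (5) forces either $M$ to oscillate by $\eta/3$ or $I$ to increase by $\eta/3$. By Doob's inequality, the first event has probability $O(\delta^{1/2})$. The expected number of windows with the second event is at most $9\,\mathrm EI(t)/\eta=O(\delta^{1/2}t/\ell)$. This proves (6).

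Below, $\bar x$ is the value of $x$ at the start of a block and $n$ is the number of submissions by source $j$ in that block. We write $o_\varepsilon(1)$ for terms that vanish with $\varepsilon$, uniformly in small $\delta$, for fixed $K$.

*Part (b).* In a calm low block, let $F(v)$ be the time from $v$ to the next submission of source $j$ or to the end of the block, whichever is first. FCFS service implies
$$D_j(v)\ge F(v)+(\bar x-\varepsilon)/\delta.$$
The right side is at most $2\ell\le t-v$, so it also bounds the right-hand integrand of (2) from below. The submissions cut the block into at most $n+1$ intervals, so
$$\int_{\rm block}F\,dv\ \ge\ \frac{\ell^2}{2(n+1)}\ \ge\ \frac{\ell\,\omega(\bar x)}\delta-\frac{(n+1)\,\omega(\bar x)^2}{2\delta^2}.$$
Summing over calm low blocks gives
$$A_j^\delta\ge\frac\ell t\,\mathrm E\sum\Bigl[\bar x-\varepsilon+\omega(\bar x)-\frac{(n+1)\,\omega(\bar x)^2}{2\delta\ell}\Bigr].$$
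Now use (6), uniform continuity of $\omega$, boundedness of $\nu_j^\delta[0,K+1]$, and $1/(\delta\ell)=\delta^{1/2}$. We obtain
$$A_j^\delta\ge\pi^\delta\bigl((x+\omega)\mathbf 1_{x<K}\bigr)-\tfrac12\nu_j^\delta(\omega^2)-o_\varepsilon(1)-O(\delta^{1/2}).$$
Let $\delta\to0$, then $\varepsilon\to0$, then $K\to\infty$.

*Part (c).* By (1), inter-update times lie in $[\delta^{-3/4},\delta^{-5/4}]$. We use the following tracking property.

**(T)** Suppose $x\le2\delta^{-1/4}$ on the window of a block other than the first. Then every inter-update interval that meets the block has length $w_j^\delta(x')/\delta$, for some $x'$ between the infimum and supremum of $x$ on the window.

Indeed, some update is submitted and delivered within the first $3\delta^{-5/4}$ time units of the window. Since $4\delta^{-5/4}<\ell$, this happens before any such interval begins. The value $T$ in (1) then belongs to an update submitted inside the window, and it equals the backlog just after that update joined. This proves (T).

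Let $f$ be continuous with support in $[3\varepsilon,K]$. Consider a calm block with $\bar x$ within $\varepsilon$ of this support. The clipping in (1) is inactive for $|x'-\bar x|\le\varepsilon$, so (T) gives
$$n=\delta\ell\,\bigl(1/w_j(\bar x)+o_\varepsilon(1)\bigr)+O(1).$$
Other calm blocks, and blocks that are not low, contribute nothing to $\nu_j^\delta(f)$ or $\pi^\delta(f/w_j)$. Every block has $n\le\delta^{3/4}\ell+1$. By (6), the remaining blocks therefore contribute $O(\delta^{-1/4}\delta^{1/2})$. Letting $\delta\to0$ and then $\varepsilon\to0$ gives $\nu_j(f)=\pi(f/w_j)$. ∎

### B. Proof of Theorem 1

*A second moment bound.* By stability, there are $c\in(0,1/4)$, $x_1>0$ and $r_j>0$ such that $\sum_jr_j\le1-4c$ and, for small $\delta$, $1/w_j^\delta\le r_j$ on $[x_1,\infty)$. Put $L=x_1/\delta$.

Fix a time $v$ with $V(v)>L$. Let $v_0\le v$ be the last time with $V(v_0-)\le L$. Put $h=v-v_0$ and $V^*=\sup_{[v_0,v]}V$.

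Every update submitted in $(v_0,v]$ has system time between $L$ and $V^*$. Once the first such update of source $j$ is delivered, the intervals that source $j$ starts up to time $v$ are at least $1/(\delta r_j)$. The total number $n$ of updates in $[v_0,v]$ thus satisfies
$$n\le3N+N\delta^{3/4}V^*+(1-4c)\delta h.$$

Let $W$ be the cumulative cross-traffic work minus its mean. Define
$$Z=\sup_{0\le u\le v}\bigl(|W(v)-W(u-)|-c\delta(v-u)\bigr),$$
$$Z'=\max_{m\ge0}\bigl(\text{work of the last $m$ updates submitted by time }v-(1+c)m\bigr).$$
Let $U$ be the update work submitted in $[v_0,v]$. The server is busy throughout this interval, so
$$U\le Z'+(1+c)n,\qquad V^*\le L+2Z+2c\delta h+U,\qquad V(v)\le L+Z-(1-c)\delta h+U.$$
For small $\delta$, the first two bounds and the bound on $n$ give $U\le2Z'+8N+L+Z+(1-c)\delta h$. Consequently
$$V(v)\le2L+2Z+2Z'+8N,$$
which also holds when $V(v)\le L$.

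The cumulant generating function of $W(1)$ is $O(\theta^2)$ near $0$, uniformly in $\delta$. Time reversal and the exponential martingale inequality give $\mathrm P(Z>z)\le2e^{-c'\delta z}$ for some $c'>0$. Hence $\mathrm EZ^2=O(\delta^{-2})$.

Indexed by the number of updates, $Z'$ is a Lindley recursion with increments $S-(1+c)$, so its second moments are bounded. Each index lasts at most $\delta^{-5/4}$, and at most $N(1+\delta^{3/4}t)$ updates occur by time $t$. The time average of $\mathrm EZ'^2$ is therefore $O(\delta^{-1/2})$. We conclude that
$$\pi^\delta(x^2)=O(1),\tag{7}$$
uniformly over $t\ge\delta^{-3}$.

*Domination.* Let $Y$ be the oscillation of $x$ on the window of the block containing $v$. A window contains $O(\delta^{3/4}\ell)$ updates, and $W$ has mean square oscillation $O(\ell)$ on it. Since $V$ is the reflection of its net input,
$$\mathrm EY^2=\delta^2\,O(\ell+\delta^{3/2}\ell^2)=O(\delta^{1/2}).$$

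The next update of source $i$ after $v$ has scaled system time at most $x(v)+Y$. The scaled wait for its submission is always at most $\delta^{-1/4}$, and hence at most $x(v)$ when $x(v)\ge\delta^{-1/4}$. If $x(v)<\delta^{-1/4}$ and $Y\le1$, then (T) bounds this wait by $C(1+x(v))$, except in the first block. Thus
$$\delta D_i(v)\le C(1+x(v))+Y+\delta^{-1/4}\mathbf 1\{Y>1\text{ or }v<\ell\}.\tag{8}$$
The time-averaged mean of the last two terms is $O(\delta^{1/4})$. By (2) and (7), $A_i^\delta$ is bounded uniformly in the horizon.

The limit superior defining $\Delta_i$ may be taken along multiples of $\ell$. Choose such horizons with $|A_i^\delta-\delta\Delta_i|\le\delta$, and apply Lemma 1.

*Identification of $\pi$.* Write $p=p_{\mathbf w}$. For $f\in C_c^1(0,\infty)$, parts (a) and (c) give $\int p^{-1}(fp)'\,d\pi=0$. Hence $\pi$ is a multiple of $p\,dx$ on $(0,\infty)$. Next take $f\in C_c^1[0,\infty)$ with $f(0)=0$ and $f'(0)=1$. Parts (a) and (c), together with (3), give $\sigma\pi\{0\}=0$. Thus $d\pi=p\,dx$.

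*The limit.* In (b), take $\omega=w_i\chi$ with nonnegative $\chi\in C_c(0,\infty)$ increasing to $1$. With (c), this gives $\liminf A_i^\delta\ge J_i(\mathbf w)$.

For the reverse inequality, consider a calm low block. Let $w_+$ be the supremum of $w_i^\delta$ within $\varepsilon$ of $\bar x$. By (T), the block average of $\delta D_i$ is at most
$$\bar x+\varepsilon+(1+2\delta^{1/4})\,w_+/2.$$
As $\delta\to0$, these blocks contribute at most $J_i(\mathbf w)+o_\varepsilon(1)$ to $A_i^\delta$. By (6) and (7), the other blocks occupy an expected fraction at most $C/K^2+O(\delta^{1/2})$ of the time. By (7), (8) and Cauchy–Schwarz, their limiting contribution is at most $C'/K$, with $C'$ independent of $K$ and $\varepsilon$. Let $\varepsilon\to0$ and then $K\to\infty$.

Every sequence $\delta\to0$ thus has a subsequence along which $\delta\Delta_i\to J_i(\mathbf w)$. ∎

### C. Proof of Lemma 2

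We will use the following fact twice.

**Lemma 3.** *Suppose $d\in C^1(0,\infty)$, $d(0+)=0$, $d=O(x)$ at infinity, and $\sigma d'=\kappa d+c$ for a constant $c$. If $\kappa$ is continuous, $\kappa\le1$, and $\kappa(x)\to1$ as $x\to\infty$, then $c=0$ and $d\equiv0$.*

*Proof.* The function $P(x)=\exp(-\sigma^{-1}\int_1^x\kappa)$ is bounded near $0$ and decays exponentially. So $Pd$ vanishes at both ends, while $\sigma(Pd)'=cP$. This forces $c=0$ and then $d\equiv0$. ∎

*Existence.* With $\xi=x-g$, equation (4) becomes
$$\sigma Y'=Y-k\sqrt{2Y}-\xi .$$
Consider the strip $\xi\ge1$, $\ \xi\le Y\le2\xi+8(k^2+\sigma)$. On its lower edge $Y'<0$, and on its upper edge $Y'>2$. A solution followed backward from $(n,n)$ therefore stays in the strip down to $\xi=1$. A limit point of these solutions as $n\to\infty$ stays in the strip for all $\xi\ge1$. Extend it backward to the maximal interval $(\xi_0,\infty)$ on which it is positive.

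The function $z=\sigma Y'$ satisfies
$$z'=\bigl(1-k/\sqrt{2Y}\bigr)z/\sigma-1.$$
If $z\le0$ at some point, then $z<0$ at all later points, contradicting $Y\ge\xi$. So $Y$ is strictly increasing. Also $z\ge-k^2/2-\xi$, which forces $\xi_0>-\infty$ and $Y(\xi_0+)=0$.

Then $g=-\xi_0$ and $y(x)=Y(x-g)$ solve (4). At the point where $y=k^2/2$, we have $0<\sigma y'=g-x-k^2/2$. Hence $g>k^2/2$.

*Uniqueness.* Any solution satisfies $y>x-g$ for $x>0$. Otherwise $y-x+g$ would, from some point on, be nonpositive and decrease at rate at least $1$, and (4) would drive $y$ negative. Hence $y\to\infty$. The difference of two solutions $(g,y)$ and $(\tilde g,\tilde y)$ then satisfies Lemma 3 with
$$\kappa=1-\frac{2k}{\sqrt{2y}+\sqrt{2\tilde y}},\qquad c=g-\tilde g.$$
So the two solutions coincide. ∎

### D. Proofs of Theorems 2 and 3

Write $(g,y)=(G(k),y_k)$. By (4), both $y$ and $y'$ are $O(1+x)$. Let $\chi_K(x)=\chi(x/K)$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $f_K=y\chi_K^2$. The profiles in both theorems are stable because $y\to\infty$.

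*Theorem 2.* The stated rules satisfy
$$\sum_i\alpha_iw_i=k\sqrt{2y},\qquad Ry=\tfrac12k\sqrt{2y}.$$
By (3) and (4),
$$\sum_i\alpha_iJ_i=\int\bigl(x+k\sqrt{2y}-Ry\bigr)p_{\mathbf w}\,dx=\int\bigl(x+k\sqrt{2y}+\sigma y'-y\bigr)p_{\mathbf w}\,dx=g.$$
Theorem 1 now gives achievability.

For the converse, take any sequence $\delta\to0$ and policies for which $\delta\sum_i\alpha_i\Delta_i$ has a finite limit. Choose horizons with $A_i^\delta\le\delta\Delta_i+\delta$ for all $i$. Apply Lemma 1(b) with $\omega_i=w_i\chi_K$, for which $\alpha_i\omega_i^2/2=f_K$. Then apply (a) with $f_K$. This gives
$$\liminf\sum_i\alpha_iA_i^\delta\ge\int\bigl(x+k\sqrt{2y}\,\chi_K+\sigma f_K'-f_K\bigr)d\pi .$$
The integrand is $O(1+x)$ uniformly in $K\ge1$, and it tends to $g$ as $K\to\infty$. Dominated convergence completes the proof. ∎

*Theorem 3, existence.* Let every source use $w=\sqrt{2y}$. Then $Ry=Nw/2$, so (3) and (4) give
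$$J_i=\int\Bigl(x+\frac{N+1}2\,w+\sigma y'-y\Bigr)p_{\mathbf w}\,dx=g.$$

Suppose source $i$ deviates along a sequence on which $\delta\Delta_i$ has a finite limit. Choose horizons with $A_i^\delta\le\delta\Delta_i+\delta$. For $j\ne i$, Lemma 1(c) and $f_K(0)=w(0)=0$ give
$$\int f_K\,d\nu_j=\frac12\int w\chi_K^2\,d\pi.$$
Apply (b) with $\omega=w\chi_K$, and use (a) to eliminate $\nu_i$:
$$\liminf A_i^\delta\ge\int\Bigl(x+w\chi_K+\frac{N-1}2\,w\chi_K^2+\sigma f_K'-f_K\Bigr)d\pi .$$
The right side tends to $g$ as $K\to\infty$. Together with Theorem 1, this shows that the profile is an asymptotic equilibrium.

*Theorem 3, uniqueness.* Let $\mathbf w$ be any asymptotic equilibrium, and write $p=p_{\mathbf w}$. For $h\in C_c(0,\infty)$ and small $|\epsilon|$, replacing $1/w_i$ by $1/w_i+\epsilon h$ gives another stable profile. By Theorem 1, $J_i$ is minimized at $\epsilon=0$.

The perturbed density is proportional to $p(x)\exp(\epsilon\sigma^{-1}\int_0^xh)$. Differentiating $J_i$ at $\epsilon=0$ and exchanging integrals gives $\int hp\,(y_i-w_i^2/2)\,dx=0$, where
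$$y_i(x)=\frac1{\sigma p(x)}\int_x^\infty\Bigl(u+\frac{w_i(u)}2-J_i\Bigr)p(u)\,du.\tag{9}$$
Since $h$ is arbitrary, $y_i=w_i^2/2$ on $(0,\infty)$. Differentiating (9) gives
$$\sigma y_i'=(1-R)y_i-\frac{w_i}2+J_i-x.\tag{10}$$

The function $e^{x/\sigma}p(x)$ is nondecreasing. The integral in (9) equals minus the integral over $[0,x]$, so $y_i(0+)=0$. The same monotonicity gives $y_i(x)\ge x-J_i$ for $x\ge J_i$. Thus every $w_i$ tends to infinity, and $R\to0$. It follows that $p(u)\le e^{-(u-x)/(2\sigma)}p(x)$ for large $x$ and $u\ge x$. Since $w_i=O(x)$, (9) then gives $y_i=O(x)$.

For two sources, put $d=y_i-y_j$. As $(w_i-w_j)/2=d/(w_i+w_j)$, equation (10) gives
$$\sigma d'=\Bigl(1-R-\frac1{w_i+w_j}\Bigr)d+J_i-J_j.$$
By Lemma 3, all sources have the same rule and the same cost. Then $Ry_i=Nw_i/2$, and (10) is (4) with $k=(N+1)/2$. Lemma 2 identifies the solution. ∎

### E. Proof of Theorem 4

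For a stable one-source rule $w$, write $r=1/w$ and $p=p_w$, and define
$$H(w)=\int(x+k^2w/2)\,p\,dx.$$
Since $k^2w/2+y_k/w\ge k\sqrt{2y_k}$, equations (3) and (4) give $H(w)\ge G(k)$. Equality holds for $w=\sqrt{2y_k}/k$.

Using $1/r=2-r+(r-1)^2/r$ and $(r-1)p=\sigma p'$, we obtain
$$H(w)-\frac{k^2}2=\int xp\,dx+\frac{k^2}2\Bigl[\sigma p(0+)+\int\frac{(r-1)^2}r\,p\,dx\Bigr].\tag{11}$$
Put $\beta=(2\sigma^2k^2)^{1/3}$.

*Upper bound.* Let $\psi(z)$ be proportional to $\mathrm{Ai}(z-a_1)$ on $[0,z_0]$, with $z_0$ large. Continue it in a $C^1$ manner by a decaying exponential, and normalize so that $\int\psi^2=1$. For large $k$,
$$r(x)=1+\frac{2\sigma}\beta\,\frac{\psi'(x/\beta)}{\psi(x/\beta)}$$
defines a stable rule with $r\ge1-O(1/\beta)$. Its density is $p(x)=\psi(x/\beta)^2/\beta$, and $p(0+)=0$. By (11),
$$G(k)-k^2/2\le(1+o(1))\,\beta\int(\psi'^2+z\psi^2)\,dz .$$
By the Airy equation, the integral tends to $a_1$ as $z_0\to\infty$.

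*Lower bound.* For real $\theta$, expanding $(r-1-\theta r)^2\ge0$ gives
$$(r-1)^2/r\ge(2\theta-\theta^2)(r-1)-\theta^2.$$
Let $\theta(x)$ be $C^1$, with $\theta$ and $\theta'$ polynomially bounded. Insert this inequality in (11) and integrate by parts. Because $2\theta-\theta^2\le1$, the term $\sigma p(0+)$ covers the boundary term. Hence
$$H(w)-\frac{k^2}2\ge\int\Bigl[x-\frac{k^2}2(\theta^2+2\sigma\theta')+k^2\sigma\theta\theta'\Bigr]p\,dx .$$

Fix $a<a_1$ and let $m(z)=\mathrm{Ai}'(z-a)/\mathrm{Ai}(z-a)$ for $z\ge0$. Then $m'+m^2=z-a$. The standard Airy asymptotics give $mm'\to1/2$, so $mm'$ is bounded. With $\theta(x)=(2\sigma/\beta)\,m(x/\beta)$, the bracket equals
$$\beta a+2\sigma\,(mm')(x/\beta).$$
Thus $G(k)-k^2/2\ge\beta a-O(1)$. Let $k\to\infty$ and then $a\uparrow a_1$. ∎
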